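# Optimal Inference on Every Graph with Adversarial Pairwise Measurements and Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of binary vertex labels from pairwise measurements, which an adversary may corrupt, together with independent noisy vertex measurements. Foster, Reichman and Sridharan (2017) treated independent edge noise on trees and lattices. They asked how to characterize the optimal Hamming error of an arbitrary graph, and which errors can be attained efficiently.

We answer both questions for adversarial edge noise. For each fixed vertex noise level $q\in(0,1/2)$ we give a polynomial-time algorithm whose expected error, on every weighted graph and for every corruption budget, is at most a constant times the minimax error, plus $O(1/n)$. The comparison is at the same budget and the same $q$, and the constant depends only on $q$. To the same accuracy, the minimax error is determined by local terms on disjoint sets of $O(\log n)$ vertices.

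The algorithm solves a linear program whose potentials are learned from simulated noise. The analysis shows that any obstruction to learning good potentials can be cut into independent local attacks that defeat every estimator. We derive sharp rates, including logarithmic factors, for grids, ring lattices, small-world graphs and dense regular graphs.

## 1 Introduction

Many inference tasks on networks ask for a binary label at each vertex, given unreliable reports on whether neighboring labels agree. Globerson et al. (2014) added a weak, independent guess of every label and determined the optimal Hamming error on the square grid. Foster, Reichman and Sridharan (2017), hereafter FRS, showed that this side information makes recovery possible without expansion. They found the optimal error, up to logarithmic factors, on trees and several lattices. They left open the characterization of the optimal error for a general graph, and the design of efficient algorithms beyond lattices and small treewidth.

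The FRS estimator for trees is built from a single fact about the edge noise: a bound on the number of wrong measurements. We take that bound as the model. In a social network, for example, reported agreements may be falsified by someone who knows every user's opinion, and who also knows where our profile-based classifier has erred.

> **Model 1.** We are given a graph $G=(V,E)$ with $n\ge2$ vertices, edge weights $w_e>0$, and a budget $B>0$. The ground truth $Y\in\{\pm1\}^V$ is arbitrary. The side information is $Z_v=Y_v\xi_v$, where the $\xi_v$ are independent signs, equal to $-1$ with probability $q=1/2-\epsilon$. A randomized adversary sees $Y$ and $Z$ and then chooses $X\in\{\pm1\}^E$, subject to $\mathbb E\,\mathrm{cost}_X(Y)\le B$, where
> $$\mathrm{cost}_X(y)=\sum_{uv\in E}w_{uv}\mathbf 1\{X_{uv}\ne y_uy_v\}.$$
> An estimator sees $(X,Z)$ and outputs $\widehat Y$. Its *error* is the largest expected Hamming distance from $\widehat Y$ to $Y$, over all $Y$ and all adversaries. The *minimax error* $R(B)$ is the smallest error of a randomized estimator.

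Flipping each edge independently with probability $p$, as in FRS, is one admissible adversary for $B=p\sum_ew_e$. We also treat budgets that must be met with probability one.

**Challenges and Results.** There are three obstacles.

- The FRS tree estimator searches the labelings of small cost. On a general graph, finding any such labeling is Min-UnCut, which is NP-hard to approximate within any constant (OpenAI, 2026).
- The vulnerable vertex sets overlap heavily, so a union bound over them need not be tight.
- The side information on $s$ vertices fails with probability $e^{-\Theta(s)}$, and sets with $s\asymp\log n$ can dominate the error. A constant lost in this exponent costs a power of $n$.

Section 2 gives a simple estimator and an explicit rate, sharp up to the constant in that exponent. Section 3 removes the loss. Our main result, Theorem 2, is a polynomial-time algorithm with error
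$$O\big(\epsilon^{-2}\log(1/\epsilon)\big)\cdot\big(R(B)+1/n\big)$$
on every weighted graph, with no assumption on degrees, expansion or treewidth. The theorem also shows that a lower bound obtained by attacking disjoint small sets independently is always tight. Section 4 computes rates for concrete graphs, and shows that MAP estimation does not achieve this guarantee, even on trees and with the best tuning.

The closest earlier minimax results with adversarial edges concern block models and complete graphs (Liu and Moitra, 2022). Appendix A discusses related work and credits the tools we use.

### 1.1 Preliminaries

For $D\subseteq V$, let $\mathrm{cut}(D)$ be the weight of the edges of $G$ with exactly one endpoint in $D$, and let $\xi(D)=\sum_{v\in D}\xi_v$. We write $\mu$ for the law of $\xi$, $\mu_S$ for its marginal on $S$, and $\mathrm{ham}$ for Hamming distance. Products of sign vectors are coordinatewise, and logarithms are natural.

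**Parameter range.** The noise level $q\in(0,1/2)$ is fixed, and implied constants may depend on it unless that dependence is displayed. Put
$$\theta=\log(8/\epsilon^2),\qquad K=2\theta/\epsilon^2,\qquad K'=\epsilon^{-2}e^{4\theta},\qquad L=\big\lceil4\epsilon^{-2}\log(K'n^2)\big\rceil .$$
Then $K\ge1+1/\epsilon\ge 3$ and $L=O(\log n)$.

## 2 Inference with a Single Linear Program

Given a price $\Lambda\ge0$, minimize
$$\frac1\epsilon\sum_v\frac{1-Z_vy_v}{2}+\Lambda\sum_{uv\in E}w_{uv}\frac{|y_u-X_{uv}y_v|}{2}\qquad\text{over }y\in[-1,1]^V,\tag{1}$$
and output random signs $\widehat Y_v$ with means $y_v$. The edge term alone is useless, since it vanishes at $y=0$. The side information makes the relaxation informative.

To describe its error, imagine that the adversary misreports the boundary of a set $S$ at rate $x_S$. This costs $\mathrm{cut}(S)$ and threatens $|S|$ labels. It escapes the side information only if $x_S$ is exponentially small in $|S|$. For $\kappa>0$, define
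$$\Psi_\kappa(B)=\max\Big\{\sum_Sx_S|S|\;:\;x\ge0,\ \ \sum_Sx_S\,\mathrm{cut}(S)\le B,\ \ \sum_{S\ni v}x_Se^{\kappa|S|}\le1\ \ \forall v\Big\},$$
where $S$ ranges over the nonempty subsets of $V$.

**Theorem 1 (Explicit Rate).** *Let $\kappa_0=\epsilon^2/4$ and $\kappa_1=\log\frac{1+12\epsilon^2}{1-4\epsilon^2}$. On every weighted graph,*
$$\tfrac1{17}\Psi_{\kappa_1}(B)\le R(B)\le(12K+2K')\,\Psi_{\kappa_0}(B).$$
*For any $\Lambda\ge6K\Psi_{\kappa_0}(B)/B$, the estimator (1) has error at most $2\Lambda B+2K'\Psi_{\kappa_0}(B)$. The lower bound holds even for adversaries that do not see $Z$.*

The two sides match on lattices, but not in general. On a disjoint union of very heavy connected blocks of $s\asymp\log n$ vertices, $\Psi_\kappa(B)\asymp ne^{-\kappa s}$, and the two sides differ by a power of $n$.

## 3 Optimal Inference for General Graphs

### 3.1 Upper Bound: Inference with Learned Components

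Two labelings can be confused when they explain the same $Z$ through two equally distributed noise patterns. This suggests the following quantity.

**Definition 1 (Local Rate).** For $S\subseteq V$ and $\lambda\ge0$, let
$$\mathrm{val}_S(\lambda)=\max\ \mathbb E\big[\,|D|-\lambda\,\mathrm{cut}(D)\big],\qquad D=\{v\in S:\xi_v\ne\xi'_v\},$$
where the maximum is over all couplings $(\xi,\xi')$ of $\mu_S$ with itself. Let $A(\lambda)$ be the maximum of $\sum_{S\in\mathcal P}\mathrm{val}_S(\lambda)$ over families $\mathcal P$ of disjoint sets of size at most $L$. The *local rate* is
$$\mathrm{Loc}(B)=\min_{\lambda\ge0}\{\lambda B+A(\lambda)\}.$$

The function $A$ is continuous and nonincreasing, with values in $[0,n]$.

**Theorem 2 (Main Theorem).** *For every fixed $q\in(0,1/2)$, Algorithm 1 runs in polynomial time. On every weighted graph and for every $B>0$, its error satisfies*
$$\tfrac13\,\mathrm{Loc}(B)\ \le\ R(B)\ \le\ \mathrm{error}\ \le\ 165K\big(\mathrm{Loc}(B)+1/n\big).$$
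*In particular, its error is at most $495K\,(R(B)+1/n)$.*

The algorithm uses a family $\mathcal W$ of small, overlapping vertex sets, called *components*. The family contains every singleton and every edge.

**Definition 2 (Relaxed Labeling).** A relaxed labeling $\nu$ assigns to each $W\in\mathcal W$ a distribution $\nu_W$ on $\{\pm1\}^W$. Any two of these distributions must have the same marginal on each common subset of size at most two. We write $\mathbb L$ for the polytope of relaxed labelings. For a sum of terms that each depend on one component, $\widetilde{\mathbb E}_\nu$ denotes the termwise expectation.

Each component carries a potential $\varphi_W:\{\pm1\}^W\to[0,\infty)$, which penalizes noise patterns on $W$. Write $\varphi(z)=\sum_W\varphi_W(z_W)$. For a relaxed labeling with variables $\sigma$, put $D=\{v:\sigma_v=-1\}$, and define
$$g(\xi)=\max_{\nu\in\mathbb L}\ \widetilde{\mathbb E}_\nu\big[\,|D|-\xi(D)/\epsilon-\Lambda\,\mathrm{cut}(D)-\varphi(\xi\sigma)\big],\tag{2}$$
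$$F(\varphi,\Lambda)=2\Lambda B+\mathbb E_{\xi\sim\mu}\big[g(\xi)+2\varphi(\xi)\big].\tag{3}$$
The function $F$ is convex and does not depend on the data.

> **Algorithm 1 (ComponentDecoder).**
> **Parameters:** $G,w,B,q$. **Input:** $X,Z$.
>
> **Stage 1: Find components.** Give each edge $e$ an independent exponential clock of rate $w_e$. Let $H_r$ be the graph on $V$ formed by the edges whose clocks have rung by time $r$. Record every set of at most $L$ vertices that is a connected component of some $H_r$. Repeat $\lceil e^{7L}(7L+3\log n)\rceil$ times. Let $\mathcal W$ consist of the recorded sets, the singletons and the edges.
>
> **Stage 2: Learn potentials.** Using simulated draws of $\xi$, minimize $F$ to expected accuracy $1/n$ over the box
> $$0\le\varphi_W(z)\le Knq^{-L},\qquad 1/n\le\Lambda B\le82Kn .$$
>
> **Stage 3: Decode.** Find $\nu\in\mathbb L$ minimizing
> $$\widetilde{\mathbb E}_\nu\big[\mathrm{ham}(y,Z)/\epsilon+\varphi(Zy)+\Lambda\,\mathrm{cost}_X(y)\big].$$
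> Draw each $\widehat Y_v$ from $\nu_{\{v\}}$.

### 3.2 Main theorem: Proof sketch

The training objective certifies the error of the decoder against all adversaries at once.

**Proposition 1 (Error Certificate).** *For any $\mathcal W$, $\varphi\ge0$ and $\Lambda\ge0$, Stage 3 has error at most $F(\varphi,\Lambda)$.*

**Proof.** Substitute $\sigma=Yy$, which maps $\mathbb L$ to itself. Then $D$ is the set of wrong labels, and
$$Zy=\xi\sigma,\qquad \mathrm{ham}(y,Z)-\mathrm{ham}(Y,Z)=\xi(D),\qquad \mathrm{cost}_X(y)\ge\mathrm{cut}(D)-\mathrm{cost}_X(Y).$$
The last inequality holds edge by edge, so it holds under $\widetilde{\mathbb E}_\nu$. Comparing the minimizer with the point mass at $Y$ gives
$$\widetilde{\mathbb E}_\nu\big[\xi(D)/\epsilon+\varphi(\xi\sigma)+\Lambda\,\mathrm{cut}(D)\big]\le\varphi(\xi)+2\Lambda\,\mathrm{cost}_X(Y).$$
Hence $\widetilde{\mathbb E}_\nu|D|\le g(\xi)+\varphi(\xi)+2\Lambda\,\mathrm{cost}_X(Y)$ for every $X$ and $\xi$. Take expectations and use $\varphi\ge0$. ∎

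It remains to show that $\min F=O(\mathrm{Loc}(B)+1/n)$. Appendix B.3 does this in three steps.

*Duality.* If no potentials make $F$ small, there is a relaxed attack that flips many labels at small cost. On each component, its flipped noise has density at most $2$ with respect to the true noise. It is not yet a real attack, because nothing controls the joint law across components.

*Localization.* Split the flipped set along light cuts. There are few highly connected pieces with a small boundary, so the side information rules out the large ones. The attack must draw its value from pieces of at most $L$ vertices, and Stage 1 finds all of those.

*Decoupling.* These pieces overlap and depend on the noise. We draw a fresh random family of disjoint regions from their distribution, independently of the noise, and run the relaxed attack separately in each region. The sampling rates make the new boundaries cost only a constant times the old ones. The result is an exact coupling of $\mu$ with itself, which is why nothing is lost in $q$.

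### 3.3 Lower Bounds: General Tools

Let $R^{\rm hard}(B)\le R(B)$ be the minimax error when $\mathrm{cost}_X(Y)\le B$ must hold with probability one.

**Theorem 3.** *Let $(\xi,\xi')$ be any coupling of $\mu$ with itself, and let $D=\{v:\xi_v\ne\xi'_v\}$. Then*
$$\mathbb E|D|\le2R(B)+\frac{R(B)}B\,\mathbb E\,\mathrm{cut}(D).$$
*Moreover, $\mathrm{Loc}(B)\le3R(B)$ and $\mathrm{Loc}(B)\le20R^{\rm hard}(B)+2L$.*

Thus Algorithm 1 also has error $O(R^{\rm hard}(B)+\log n)$.

## 4 Concrete Results for Specific Graphs

In Examples 1–4 the weights are $1$, $n$ is large, $1\le B\le n/2$, and $\ell=\log(n/B)$. The estimator (1) already attains these rates.

### 4.1 Connected Graphs

**Example 1.** *Every connected graph has $R(B)=O(B\ell)$, and the path has $R(B)=\Theta(B\ell)$. Every simple $d$-regular graph with $d\ge6\kappa_0^{-1}\log n+2$ has $R(B)=\Theta(B/d)$, whatever its expansion.*

With $B\asymp pn$, this shows that the factor $\log(1/p)$ in the FRS tree bound is necessary for any estimator that relies only on the budget.

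### 4.2 Grid Lattices

**Example 2.** *The $c\times n/c$ grid with $1\le c\le\sqrt n$ has $R(B)=\Theta\big(B(\sqrt\ell+\ell/c)\big)$. The cubic grid of fixed dimension $d$ has $R(B)=\Theta(B\ell^{1/d})$.*

### 4.3 Newman–Watts Model

The ring lattice joins vertices within a fixed distance of each other on a cycle. The Newman–Watts graph adds each remaining pair as an edge independently with probability $\alpha/n$, for a fixed $\alpha$.

**Example 3.** *The ring lattice has $R(B)=\Theta(B\ell)$.*

**Example 4.** *With probability $1-o(1)$, the Newman–Watts graph has $R(B)=\Theta(B\ell)$.*

### 4.4 Weighted Trees

MAP estimation under independent noise minimizes $\mathrm{ham}(y,Z)+\beta\,\mathrm{cost}_X(y)$ over $y\in\{\pm1\}^V$, for some $\beta\ge0$. Tuning $\beta$ cannot replace the learned potentials.

**Example 5.** *There are weighted trees and budgets $B$ for which this minimizer, for every $\beta\ge0$, has error $\Omega(\log n/\log\log n)\cdot R(B)$.*

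## 5 Discussion

With side information of any fixed quality, inference from adversarial pairwise measurements has no gap between statistical and polynomial-time rates, on any graph, beyond a constant factor and an additive $O(1/n)$. The trained value of $F$ can be estimated by sampling, so the optimal rate of a given graph can also be computed to this accuracy.

Our lower bounds use the adversary. Under independent edge noise the upper bounds remain valid but need not be sharp; the square grid, for instance, allows error $O(p^2n)$. We have not treated a model that combines independent and adversarial edge noise. For adversaries that cannot see $Z$, we determine the rate only to the accuracy of Theorem 1. Finally, the approximation factor and the exponent of the running time both grow as $\epsilon\to0$, and we do not know their optimal dependence on $\epsilon$.

## A Further discussion of related work

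**Independent Edge Noise.** Bello and Honorio (2019), Ke and Honorio (2023) and Zheng and Honorio (2026) analyze semidefinite and spectral methods. Heidari et al. (2019) extend FRS to categorical labels. El Alaoui and Montanari (2019) show that side information makes local estimation asymptotically optimal on amenable graphs. These results do not address adversarial edges.

**Robust Recovery.** Liu and Moitra (2022) and Hopkins et al. (2026) treat corrupted block models, and the former also treat synchronization on the complete graph. Lerman and Shi (2019) handle adversarial edges under conditions on the cycles of the graph. We know of no earlier estimator that is minimax optimal up to a constant on all graphs.

**Optimization with Advice.** Cohen-Addad et al. (2024) and Ghoshal et al. (2024) use the same side information with worst-case constraints. They bound the objective value, whereas we bound the distance to $Y$.

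**Denoising on Graphs.** When $X\equiv1$, the task is to denoise a signal with a small cut. Padilla et al. (2018) and Fan and Guan (2018) study real-valued versions.

**Tools.** The program (1) is a form of the roof-duality relaxation (Hammer et al., 1984), and $\mathbb L$ is a cluster relaxation as in Sontag et al. (2008). The objective (3) resembles a structured hinge loss (Taskar et al., 2003) and an offset complexity (Liang et al., 2015). Lemma 1 is a reliability bound of the Lomonosov–Polesskii (1972) type, used for counting and enumeration as in Karger and Stein (1996). The splitting in Lemma 2 follows Benczúr and Karger (1996). The random regions in Lemma 3 adapt the rounding of Kleinberg and Tardos (2002). Lower bounds by coupling are standard in robust statistics (Donoho and Liu, 1988; Bhagoji et al., 2019).

## B Omitted proofs

### B.1 Proofs from Section 2

For $k>0$, call a nonempty set $C$ *$k$-connected* if the two sides of every bipartition of $C$ into nonempty sets are joined by edges of total weight at least $k$. Singletons are $k$-connected. Recall the graphs $H_r$ from Algorithm 1.

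**Lemma 1 (Counting).** *If $C$ is $k$-connected and $t>0$, then $C$ is a connected component of $H_{2t/k}$ with probability at least $(1-e^{-t})^{|C|}e^{-2t\,\mathrm{cut}(C)/k}$. Consequently, for each vertex $v$, these quantities sum to at most $1$ over the $k$-connected sets containing $v$.*

**Proof.** Watch only the edges inside $C$. While they form $j\ge2$ connected components, the total weight between components is at least $jk/2\ge(j-1)k/2$. The time until $C$ is connected is therefore stochastically dominated by a sum of independent exponentials of rates $ik/2$, for $1\le i<|C|$.

This sum has the law of the maximum of $|C|-1$ independent exponentials of rate $k/2$. So $C$ is connected at time $2t/k$ with probability at least $(1-e^{-t})^{|C|}$. Independently, no boundary clock has rung with probability $e^{-2t\,\mathrm{cut}(C)/k}$. For different sets containing $v$, the events in the statement are disjoint. ∎

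Define the *excess* of a $k$-connected set by
$$\mathrm{exc}_k(C)=\big(|C|-\xi(C)/\epsilon-K\,\mathrm{cut}(C)/k+2K\big)_+ .$$

**Lemma 2 (Localization).**

1. *Every $D\subseteq V$ has a partition $\mathcal P_k(D)$ into $k$-connected sets such that, for every $\xi$,*
$$|D|-\xi(D)/\epsilon-\frac Kk\,\mathrm{cut}(D)\le\sum_{C\in\mathcal P_k(D)}\mathrm{exc}_k(C).$$
2. *We have $\mathrm{exc}_k(C)\le3K|C|$, and $\mathrm{exc}_k(C)=0$ if $\mathrm{cut}(C)>3k|C|$.*
3. *There are numbers $\gamma(C)\ge0$, with $\sum_{C\ni v}\gamma(C)\le1$ for each $v$, such that $\mathbb E\,\mathrm{exc}_k(C)\le K'e^{-\kappa_0|C|}\gamma(C)$.*

**Proof.** Starting from $D$, repeatedly split any part that is not $k$-connected along a bipartition of weight less than $k$. If $j$ parts result, then $\sum_C\mathrm{cut}(C)\le\mathrm{cut}(D)+2kj$. Summing the expressions inside the positive parts gives the first claim.

The second claim follows from $|C|-\xi(C)/\epsilon+2K\le3K|C|$.

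For the third, $\mathbb E\xi_v=2\epsilon$, so Hoeffding's lemma gives
$$\mathbb E\exp\big(\epsilon^2|C|-\epsilon\,\xi(C)\big)\le e^{-\epsilon^2|C|/2}=e^{-2\kappa_0|C|}.$$
Since $x_+\le\epsilon^{-2}e^{\epsilon^2x}$ and $\epsilon^2K=2\theta$, the bound holds with $\gamma(C)=e^{-\kappa_0|C|}e^{-2\theta\,\mathrm{cut}(C)/k}$. Finally, $e^{-\kappa_0}\le1-\epsilon^2/8=1-e^{-\theta}$, so Lemma 1 with $t=\theta$ bounds the sum. ∎

**Proof of Theorem 1.** *Upper bound.* Let $y$ minimize (1), and let $d_v=(1-Y_vy_v)/2$ be the conditional probability of an error at $v$. On an uncorrupted edge, $|y_u-X_{uv}y_v|/2=|d_u-d_v|$. On a corrupted edge, the left side is at least $0\ge|d_u-d_v|-1$. Comparing $y$ with $Y$ gives
$$\frac1\epsilon\sum_v\xi_vd_v+\Lambda\sum_{uv}w_{uv}|d_u-d_v|\le2\Lambda\,\mathrm{cost}_X(Y).$$
Averaging over the level sets $\{v:d_v>U\}$, with $U$ uniform in $[0,1]$, yields
$$\sum_vd_v\le2\Lambda\,\mathrm{cost}_X(Y)+\max_D\big\{|D|-\xi(D)/\epsilon-\Lambda\,\mathrm{cut}(D)\big\}.\tag{4}$$

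Write $\Psi=\Psi_{\kappa_0}(B)>0$ and $\lambda=\Psi/B$. By linear programming duality there are $a_v\ge0$ with $\sum_va_v\le\Psi$ and
$$|S|\le\lambda\,\mathrm{cut}(S)+e^{\kappa_0|S|}\sum_{v\in S}a_v\qquad\text{for all }S.$$
Here we have raised the optimal multiplier of the budget constraint to $\Psi/B$, which preserves feasibility.

Take $k=1/(6\lambda)$, so that $\Lambda\ge K/k$. If $\mathrm{cut}(C)\le3k|C|$, the last display gives $e^{-\kappa_0|C|}\le2\sum_{v\in C}a_v$. By Lemma 2, the expectation of the maximum in (4) is at most
$$\sum_C\mathbb E\,\mathrm{exc}_k(C)\le2K'\sum_C\gamma(C)\sum_{v\in C}a_v\le2K'\Psi .$$

*Lower bound.* Let $x$ be optimal for $\Psi_{\kappa_1}(B)$. Independently for each $S$, draw a Poisson number of copies of $S$ with mean $x_Se^{\kappa_1|S|}$. Activate each copy independently with probability $r_S=e^{-\kappa_1|S|}/3$, and let $D$ be the symmetric difference of the active copies.

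Let $Y'$ be $Y$ flipped on $D$, and report $X_{uv}=Y'_uY'_v$. The expected cost is at most $\sum_Sx_S\,\mathrm{cut}(S)/3\le B$. Take $Y$ uniform, so that $Y'$ is independent of the copies, their activities and $\xi$. Reveal $Y'$ and the copies to the estimator.

Suppose that $v$ lies in exactly one copy, of a set $S$, and reveal also the activities of all other copies. Estimating $Y_v$ is then a test between $P_0=\mu_S$ and its negation $P_1$, with prior probability $r=r_S$ on $P_1$. We have
$$\mathbb E_{P_1}\frac{P_1}{P_0}=\Big(\frac{q^2}{1-q}+\frac{(1-q)^2}q\Big)^{|S|}=e^{\kappa_1|S|}.$$
By Markov's inequality, the error probability of the test is at least
$$\sum_z\min\{(1-r)P_0(z),\,rP_1(z)\}\ \ge\ r\,P_1\Big(\frac{P_1}{P_0}\le\frac{1-r}r\Big)\ \ge\ \frac r2 .$$
The number of copies containing $v$ is Poisson with mean at most $1$. So this situation has probability at least $x_Se^{\kappa_1|S|}/e$. Summing over $S$ and $v\in S$ gives error at least $\Psi_{\kappa_1}(B)/(6e)$. ∎

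### B.2 Proofs from Section 3.3

**Proof of Theorem 3.** Swapping $\xi$ and $\xi'$ with probability $1/2$ leaves $D$ unchanged, so we may assume that the pair is exchangeable.

The adversary computes $\xi=YZ$, draws $\xi'$ given $\xi$, and sets $Y'=Z\xi'$. According to a fair coin, it reports the edge products of $Y$ or those of $Y'$. Its cost is at most $\mathrm{cut}(D)$ and has mean $\frac12\mathbb E\,\mathrm{cut}(D)$.

For uniform $Y$, the vector $Z$ is uniform and independent of $(\xi,\xi')$. Hence $(X,Z,Y,Y')$ and $(X,Z,Y',Y)$ have the same law, and every estimator satisfies
$$\mathbb E\,\mathrm{ham}(\widehat Y,Y)=\tfrac12\mathbb E\big[\mathrm{ham}(\widehat Y,Y)+\mathrm{ham}(\widehat Y,Y')\big]\ge\tfrac12\mathbb E|D|.\tag{5}$$

We say that a move is *cancelled* when $\xi'$ is reset to $\xi$. Cancelling on an event invariant under the swap preserves exchangeability, and hence both marginals. Keep the move with probability $t=\min\{1,2B/\mathbb E\,\mathrm{cut}(D)\}$, independently, and cancel it otherwise. The adversary is now admissible, and (5) gives $R(B)\ge t\,\mathbb E|D|/2$. This proves the first claim.

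Next, take disjoint sets with an optimal coupling on each, run these couplings independently, and set $\xi'=\xi$ elsewhere. If $D_S$ is the set flipped within $S$, then $|D|=\sum_S|D_S|$ and $\mathrm{cut}(D)\le\sum_S\mathrm{cut}(D_S)$. The first claim gives $A(R(B)/B)\le2R(B)$, so $\mathrm{Loc}(B)\le3R(B)$.

For the hard budget, write $R'=R^{\rm hard}(B)$ and $\lambda=(16R'+2L)/B$. Take independent exchangeable couplings attaining $A(\lambda)$. Cancel every local move with $\lambda\,\mathrm{cut}(D_S)>|D_S|$, which does not lower the value. Put $m=\sum_S\mathbb E|D_S|$ and $c=\sum_S\mathbb E\,\mathrm{cut}(D_S)$. Then $m\ge A(\lambda)$, $m\ge\lambda c$, and each $\mathrm{cut}(D_S)$ is at most $L/\lambda\le B/2$.

Keep each local move independently with probability $t=\min\{1,B/(4c)\}$. Then cancel all moves if their cuts sum to more than $B$. Given any one move, the cuts of the others sum to more than $B/2$ with probability at most $1/2$. So the resulting coupling has $\mathrm{cut}(D)\le B$ always, and $\mathbb E|D|\ge tm/2$. By (5), $R'\ge tm/4$.

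If $t<1$, then $tm\ge\lambda B/4>4R'$, a contradiction. Hence $A(\lambda)\le m\le4R'$, and $\mathrm{Loc}(B)\le20R'+2L$. ∎

### B.3 Analysis of ComponentDecoder

Let $\lambda^\star$ attain $\mathrm{Loc}(B)$, and set
$$\lambda=\max\{\lambda^\star,1/(nB)\},\qquad k=\frac1{40\lambda},\qquad\Lambda=82K\lambda .$$
Since $\lambda^\star B\le\mathrm{Loc}(B)\le A(0)\le n$, this $\Lambda$ lies in the range searched by Stage 2. Also,
$$\lambda B+A(\lambda)\le\mathrm{Loc}(B)+1/n.\tag{6}$$

**Finding the components.** Call $C$ *local* if it is $k$-connected, $|C|\le L$ and $\mathrm{cut}(C)\le3k|C|$. By Lemma 1 with $t=1$, a local set is a connected component of $H_{2/k}$ with probability at least $e^{-7L}$. There are therefore at most $ne^{7L}$ local sets. By a union bound, Stage 1 records all of them with probability at least $1-n^{-2}$. We assume that it does until the last step of the proof.

**Duality.** A *relaxed attack* is a map $\xi\mapsto\nu(\xi)\in\mathbb L$ such that, for $\xi\sim\mu$ and $\sigma_W\sim\nu_W(\xi)$,
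$$\Pr(\xi_W\sigma_W=z)\le2\mu_W(z)\qquad\text{for all }W\in\mathcal W,\ z\in\{\pm1\}^W.\tag{7}$$
Let $\mathrm{OPT}$ be the maximum, over relaxed attacks, of
$$\mathbb E\,\widetilde{\mathbb E}_{\nu(\xi)}\big[\,|D|-\xi(D)/\epsilon-\Lambda\,\mathrm{cut}(D)\big].$$
This is a finite, bounded linear program, and $\sigma\equiv1$ is feasible. Dualizing (7) with multipliers $\varphi_W(z)\ge0$ gives
$$\min_{\varphi\ge0}\ \mathbb E[g(\xi)+2\varphi(\xi)]=\mathrm{OPT}.\tag{8}$$

Taking $\sigma\equiv1$ in (2) shows that $g\ge-\varphi$. So a minimizer in (8) has $\mathbb E\varphi(\xi)\le\mathrm{OPT}\le Kn$. Every pattern on a component has probability at least $q^L$, so this minimizer lies in the box of Stage 2.

Fix an optimal relaxed attack, and define
$$m_v=\mathbb E\,\widetilde{\mathbb E}\,\mathbf 1\{\sigma_v=-1\},\qquad s_{uv}=\mathbb E\,\widetilde{\mathbb E}\,\mathbf 1\{\sigma_u\ne\sigma_v\},\qquad T=\sum_{uv\in E}w_{uv}s_{uv}.$$
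Consistency on edges gives $|m_u-m_v|\le s_{uv}$.

**Localization.** Let $U$ be uniform in $[0,1]$ and independent of $\xi$. Let $\bar D$ be the set of vertices $v$ whose probability of $\sigma_v=-1$ under $\nu(\xi)$ exceeds $U$. Given $\xi$, this set has the same vertex marginals as the relaxed set $D$. Each edge is cut by $\bar D$ with no larger probability, so $\mathbb E\,\mathrm{cut}(\bar D)\le T$.

For a local set $C$, let $\pi(C)=\Pr(C\in\mathcal P_k(\bar D))$, and put $M=\sum_C\pi(C)|C|$. Then
$$\sum_{C\ni v}\pi(C)\le m_v,\qquad\sum_C\pi(C)\,\mathrm{cut}(C)\le3kM.\tag{9}$$

Apply Lemma 2 to $\bar D$. The expected total excess of all $k$-connected sets with more than $L$ vertices is at most $K'e^{-\kappa_0L}n\le1/n$. A part with at most $L$ vertices has zero excess unless it is local, and then its excess is at most $3K|C|$. Therefore
$$\mathrm{OPT}=\mathbb E\big[|\bar D|-\xi(\bar D)/\epsilon\big]-\Lambda T\ \le\ (K/k-\Lambda)\,T+3KM+1/n.\tag{10}$$

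**Decoupling.** The next lemma converts the overlapping local parts into disjoint ones.

**Lemma 3.** $M\le7A(\lambda)+14\lambda T$.

**Proof.** *One region.* Let $S$ be a subset of a local set $C$. Since $C\in\mathcal W$, the relaxed attack defines a joint law $J$ of $(\xi_S,\xi_S\sigma_S)$, with $\sigma_C\sim\nu_C(\xi)$. Its first marginal is $\mu_S$. By (7), its second marginal is at most $2\mu_S$.

Let $J^\top$ be $J$ with its two coordinates swapped. Then $(J+J^\top)/3$ has two equal marginals, each at most $\mu_S$. Putting the missing mass on the diagonal produces a coupling of $\mu_S$ with itself. Since $\nu_C$ is consistent on vertices and edges, this coupling shows that
$$\mathrm{val}_S(\lambda)\ge\frac23\Big(\sum_{v\in S}m_v-\lambda\sum_{uv\in E:\ u,v\in S}w_{uv}s_{uv}-\lambda\sum_{uv\in E:\ u\in S,\ v\notin S}w_{uv}m_u\Big).\tag{11}$$

*Disjoint regions.* Draw a Poisson process of pairs $(C,\tau)$, with $C$ local and $\tau>0$, of intensity $\pi(C)\,d\tau/\tau^2$. The *region* of a pair is $\{v\in C:m_v\le\tau\}$. By (9), $m_v>0$ for every $v\in C$ when $\pi(C)>0$, so only finitely many regions are nonempty.

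The *core* of a region consists of its vertices that lie in no other region. The cores are disjoint subsets of local sets. Hence $A(\lambda)$ is at least the expected sum of the right side of (11) over the cores. We bound its three terms in turn.

First, the number of regions containing $v$ is Poisson with mean $\rho_v=\sum_{C\ni v}\pi(C)/m_v\le1$, taken to be $0$ if $m_v=0$. So $v$ lies in a core with probability $\rho_ve^{-\rho_v}\ge\rho_v/e$. The first sum has expected total at least $\sum_vm_v\rho_v/e=M/e$.

Second, the cores are disjoint, so the sums over internal edges total at most $T$.

Third, fix an edge $uv$. Let $\mathcal E_{uv}$ be the event that $u$ lies in a core not containing $v$. Put
$$b_{uv}=\sum_{C\ni u,\ C\not\ni v}\pi(C),\qquad \pi_{uv}=\sum_{C\ni u,v}\pi(C)\le\min\{m_u,m_v\}.$$
Let $N_{uv}$ be the mean number of regions containing $u$ but not $v$, and let $N^\ast$ be the mean number containing both. When $m_u,m_v>0$,
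$$N_{uv}=\frac{b_{uv}}{m_u}+\pi_{uv}\Big(\frac1{m_u}-\frac1{m_v}\Big)_+,\qquad N^\ast=\frac{\pi_{uv}}{\max\{m_u,m_v\}}.$$
It follows that
$$m_uN_{uv}\le b_{uv}+(m_v-m_u)_+,\qquad m_uN^\ast\le m_v .$$
These two inequalities also hold if $m_u$ or $m_v$ is zero, since such a vertex lies in no region.

On $\mathcal E_{uv}$ there are two possibilities. Either the unique region containing $u$ omits $v$, or it contains $v$ and some other region contains $v$ but not $u$. Regions of different types arrive independently, so $\Pr(\mathcal E_{uv})\le N_{uv}+N^\ast N_{vu}$. Thus
$$m_u\Pr(\mathcal E_{uv})\le m_uN_{uv}+m_vN_{vu}\le b_{uv}+b_{vu}+s_{uv}.$$
Multiply by $w_{uv}$ and sum over both orientations of every edge. By (9), the boundary sums have expected total at most
$$2\sum_C\pi(C)\,\mathrm{cut}(C)+2T\le6kM+2T .$$

Combining the three bounds, and using $\lambda k=1/40$,
$$A(\lambda)\ge\frac23\Big(\frac Me-\lambda(3T+6kM)\Big)=\frac23\Big(\frac1e-\frac3{20}\Big)M-2\lambda T\ \ge\ \frac M7-2\lambda T.\qquad∎$$

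**Proof of Theorem 2.** Substitute Lemma 3 into (10). The coefficient of $T$ is $40K\lambda-82K\lambda+42K\lambda=0$, so
$$\mathrm{OPT}\le21K\,A(\lambda)+1/n .$$
By (8) and (6), the minimum of $F$ over the box of Stage 2 is at most
$$164K\lambda B+21K\,A(\lambda)+1/n\ \le\ 164K\big(\mathrm{Loc}(B)+1/n\big)+1/n .$$

Stages 1 and 2 are independent of the data, so Proposition 1 applies conditionally on their output. The optimization error adds $1/n$. A failure of Stage 1 adds at most $n\cdot n^{-2}$. Since $K\ge3$, the error is at most $165K(\mathrm{Loc}(B)+1/n)$. Theorem 3 gives the lower bound, and Appendix C gives the running time. ∎

### B.4 Proofs from Section 4

Let $h(s)=\max_{1\le|S|\le s}|S|/\mathrm{cut}(S)$. Apply the budget constraint to the sets of size at most $s$, and the vertex constraints to the larger sets. This gives
$$\Psi_{\kappa_0}(B)\le h(s)B+ne^{-\kappa_0s}.\tag{12}$$
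Conversely, suppose that disjoint sets of size at most $s$, each with $|S|\ge h\,\mathrm{cut}(S)$, cover $n'$ vertices. Giving each the weight $\min\{e^{-\kappa_1s},hB/n'\}$ shows that
$$\Psi_{\kappa_1}(B)\ge\min\{n'e^{-\kappa_1s},\,hB\}.\tag{13}$$

Unless stated otherwise, we use (12) with $s=\lceil\ell/\kappa_0\rceil\le n/2$, so that its second term is at most $B$. We use (13) with $s=\max\{1,\lfloor\ell/(2\kappa_1)\rfloor\}$ and $n'=\Omega(n)$, so that its first term is $\Omega(Be^{\ell/2})=\Omega(B\ell)$. Theorem 1 then gives the rates.

**Proof of Examples 1 and 3.** In a connected graph, $h(s)\le s$. The path and the ring lattice can be tiled, apart from fewer than $s$ vertices, by intervals of length $s$ with cut $O(1)$.

For the regular graph, take $s=\lceil3\kappa_0^{-1}\log n\rceil\le d/2$ in (12). Then $h(s)\le2/d$ and $ne^{-\kappa_0s}\le n^{-2}\le B/d$. Use singletons in (13). ∎

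**Proof of Example 2.** Let $1\le|S|\le n/2$ in the grid with $c$ rows. There are three cases.

- If $S$ contains a full column, then every row not contained in $S$ has a cut edge, and there are at least $c/2$ such rows.
- If $S$ contains a full row but no full column, then each of the $n/c\ge c$ columns has a cut edge.
- Otherwise every row and column meeting $S$ has a cut edge, and there are at least $2\sqrt{|S|}$ of these.

Hence $h(s)=O(\sqrt s+s/c)$. For (13), use rectangles of height $a=\min\{c,\lfloor\sqrt s\rfloor\}$ and width $\lfloor s/a\rfloor$. They cover a constant fraction of the grid, and their ratio of size to cut is $\Omega(\sqrt s+s/c)$.

In the cubic grid, the edge-isoperimetric inequality gives $\mathrm{cut}(S)=\Omega(|S|^{1-1/d})$ for $|S|\le n/2$ (Bollobás and Leader, 1991). For (13), use subcubes of side $\lfloor s^{1/d}\rfloor$. ∎

**Proof of Example 4.** The graph is connected, which gives the upper bound. For the lower bound, take $\lfloor n/s\rfloor$ disjoint intervals of length $s=\max\{1,\lfloor\ell/(2\kappa_1+4\alpha)\rfloor\}$. Each meets no added edge with probability at least $e^{-2\alpha s}$.

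For two intervals, these events share at most $s^2$ potential edges, so their joint probability is $1+o(1)$ times the product. The expected number of untouched intervals tends to infinity. By Chebyshev's inequality, with probability $1-o(1)$ they cover $n'=\Omega(ne^{-2\alpha s})$ vertices. Each has cut $O(1)$, and $n'e^{-\kappa_1s}=\Omega(ne^{-\ell/2})$. Apply (13). ∎

**Proof of Example 5.** Let $n=3m$, and call an edge of weight $n^2$ *heavy*. The tree has three parts:

- a hub, which is a path of $m$ vertices with heavy edges;
- $m$ leaves, attached to the hub by edges of weight $1$;
- $m/s$ blocks, each a path of $s$ vertices with heavy edges, attached to the hub by one edge of weight $b$.

Take $s\asymp\log n$ dividing $m$, with $(m/s)q^s\ge1$. Take $b=\lceil C\log s\rceil$ for a large constant $C$. For a block $S$, put $N=(m/s)\Pr(\xi(S)<b)\ge1$, and let $B=bN$.

For attainable values $j\le b$ and large $s$,
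$$\frac{\Pr(\xi(S)=j+2)}{\Pr(\xi(S)=j)}=\frac{s-j}{s+j+2}\cdot\frac{1-q}q\ge1+\epsilon .$$
Shifting by $\lfloor(b-1)/2\rfloor$ steps gives $\Pr(\xi(S)\le0)\le\Pr(\xi(S)<b)/s$.

Consider the estimator that trusts the heavy edges and the leaf edges, and orients the hub and each block by a majority vote of its side information. A heavy edge is corrupted with probability at most $B/n^2$. So this estimator has error at most $B/n+ne^{-\Omega(n)}+B+N$, and $R(B)=O(B)$.

Now consider the penalized minimizer. If $\beta<1$, every leaf copies its side information, and the error is at least $qm\ge qsN$.

If $\beta\ge1$, let the adversary corrupt the attaching edge of every block with $\xi(S)<b$, at expected cost $B$. The minimizer violates no heavy edge, because a tree always has a labeling of cost zero. If it labels the hub correctly, it flips every attacked block, since $\xi(S)<\beta b$. Otherwise it makes $m$ errors on the hub, which is at least the number of attacked vertices. Its error is therefore at least $sN$.

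In both c the error is $\Omega(s/b)\cdot B$, and $s/b\asymp\log n/\log\log n$. ∎

## C Algorithms

For fixed $q$, the quantities $e^{7L}$, $2^L$ and $q^{-L}$ are polynomial in $n$. Each run of Stage 1 records at most $2n$ sets. Hence $\mathbb L$ has polynomially many variables and constraints, and both (2) and Stage 3 are linear programs of polynomial size. As usual, the input is rational and real numbers are computed to polynomially many bits.

For Stage 2, use $\Lambda B$ and the numbers $\varphi_W(z)$ as coordinates. The box then has polynomial dimension and diameter. Drawing $\xi$ and solving (2) gives an unbiased stochastic subgradient of $F$.

Each $\varphi$-coordinate of this subgradient lies in $[-1,2]$. The remaining coordinate is $2-\widetilde{\mathbb E}_\nu\mathrm{cut}(D)/B$, where $\nu$ is the maximizer in (2). Comparing $\nu$ with $\sigma\equiv1$ gives $\Lambda\,\widetilde{\mathbb E}_\nu\mathrm{cut}(D)\le Kn+\varphi(\xi)$. Since $\Lambda B\ge1/n$, this coordinate is also polynomially bounded, whatever the edge weights.

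On a convex domain of diameter $\Delta$, with stochastic subgradients of norm at most $\Gamma$, the average of $t$ projected subgradient steps has expected optimization error at most $\Delta\Gamma/\sqrt t$ (Nemirovski et al., 2009). Polynomially many steps therefore achieve accuracy $1/n$.
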